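# Total scaled-gradient variation of discontinuous images: energy space, relaxation formula and existence of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total scaled-gradient variation (TSGV) is designed for images with edges and creases, but its defining integral makes classical sense only for smooth images. In this paper, we determine its relaxation from smooth images. We work on a bounded convex domain in any dimension $d\ge2$, with any scaling function satisfying the assumptions of Wu, Su and Zhang; this includes the Weingarten map model. We characterize the images of finite energy and prove an integral representation for all of them. Its diffuse part is explicit. Its edge and crease densities are given by cell problems with explicit two-sided bounds, and the edge density does not depend on the contrast. As a consequence, the relaxed denoising model has a minimizer for all $L^p$ data, $p\in[1,+\infty)$, and its minimum equals the infimum over smooth images. We also show that the cost of a crease can lie strictly between its distributional value and the cost of one-dimensional smoothing.

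**Keywords.** Image denoising; total scaled-gradient variation; relaxation; piecewise-linear approximation; contrast independence.

**AMS subject classifications.** 49J45; 26B30; 68U10.

## 1. Introduction

Variational denoising estimates an image from a noisy observation $f:\Omega\to\mathbb R$ by minimizing the sum of a regularizer and a fidelity term. For the total variation model [11], the space $BV$ tells us which images have finite energy, what an edge costs, and why minimizers exist. These questions are much harder for nonconvex high-order models.

Wu, Su and Zhang [14] introduced the TSGV model

$$\inf_u\Big\{E(u):=\lambda R(u)+\frac1p\int_\Omega|u-f|^p\,dx\Big\},\qquad R(u)=\int_\Omega\big\|\nabla\big(\psi(|\nabla u|)\nabla u\big)\big\|_{\rm F}\,dx. \tag{1.1}$$

The choice $\psi(s)=(1+s^2)^{-1/2}$ gives the Weingarten map model [15]. Following the analysis of the mean curvature model in [16], they evaluated $R$ on a disk and on a square corner through special families of smooth profiles, and found a cost independent of the contrast. Su [12] treated two-valued images with piecewise $C^2$ boundaries for a related regularizer, again within a prescribed class of profiles. A convergent algorithm for a penalized discretization of (1.1) was given in [13].

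The closest result on arbitrary approximations is due to Dal Maso, Fonseca, Leoni and Morini [4]. Motivated by [3], they computed the relaxation of $\int|u'|+\int a(u')|u''|$ on an interval. The second term is the one-dimensional TSGV, and our energy space is modelled on theirs. In higher dimensions, relaxation has been studied for functions of bounded Hessian [6], which cannot jump, and for other curvature energies [8, 9]. To our knowledge, neither the domain nor the value of the relaxation of $R$ has been determined for $d\ge2$.

In one dimension, one can smooth the scaled derivative and integrate it back. In higher dimensions, this destroys the gradient constraint. Moreover, a finite-energy image may have a Cantor part and infinitely many edges, and $R$ barely controls the size of its gradient where it is steep.

Our main contributions, for bounded convex $\Omega\subset\mathbb R^d$ and under Assumptions A1–A3 below, are as follows.

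- We prove that the relaxation $\overline R$ is finite exactly on an explicit space $\mathscr X(\Omega)$. With $z=\psi(|\nabla u|)\nabla u$, it is given there by
$$\overline R(u)=|Dz|\big(\Omega\setminus(J_u\cup J_z)\big)+\int_{J_z\setminus J_u}\kappa(z^+,z^-,\nu)\,d\mathcal H^{d-1}+\int_{J_u}g(z^+,z^-,\nu)\,d\mathcal H^{d-1}, \tag{1.2}$$
where $\kappa$ and $g$ are defined by cell problems (Theorem 6.1). We deduce the existence of minimizers for the relaxed model (Theorem 6.2).
- We approximate every finite-energy image by continuous piecewise-linear images with locally controlled energy (Theorem 5.1). The key tool is a rigidity estimate for local histograms that is uniform in the slope.
- We show that a crease costs its distributional value only when the scaled gradient moves along a straight segment. For some creases, fine terraces are cheaper than one-dimensional smoothing (Theorem 7.1).

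Section 2 defines the space and the densities, and Section 3 studies the local structure of finite-energy images. Section 4 proves the lower bound. Sections 5 and 6 construct recovery sequences, Section 7 examines creases, and Section 8 concludes.

## 2. An energy space and two surface densities

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be bounded, open and convex. We write $B_r=B_r(0)$ and $B=B_1$, and let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$. Matrices carry the Frobenius norm. With $\varphi(s)=s\psi(s)$, we assume throughout:

- Assumption A1: $\psi:[0,\infty)\to(0,\infty)$ is $C^1$ and nonincreasing;
- Assumption A2: $\varphi'>0$ on $[0,\infty)$ and $\varphi(s)\to1$ as $s\to\infty$;
- Assumption A3: $s^2\varphi'(s)$ is bounded.

These follow from the assumptions in [14]. The map $\Phi(\mathbf p)=\psi(|\mathbf p|)\mathbf p$ is a $C^1$ diffeomorphism of $\mathbb R^d$ onto $B$. The function $\beta(w)=\varphi(1/w)$, with $\beta(0)=1$, is decreasing and Lipschitz. In particular,

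$$s(1-\varphi(s))\le C. \tag{2.1}$$

Constants $C$ depend only on $d$, $\psi$ and their subscripts.

Let $R(u;A)$ denote the integral in (1.1) taken over $A$. For $u\in L^1(\Omega)$, define

$$\overline R(u)=\inf\big\{\liminf_kR(u_k):\ u_k\in C^\infty(\overline\Omega),\ u_k\to u\text{ in measure}\big\}.$$

Define $\overline R_p\ge\overline R$ in the same way with convergence in $L^p$.

We use the notation and standard $BV$ theory of [2], including traces, slicing, and the chain and coarea formulas. A tilde denotes an approximate limit. We single out two facts.

- *Locality* [2, Proposition 3.92]: if $v,w\in BV$ and $\tilde v=\tilde w$ on a Borel set, then $Dv=Dw$ on that set.
- *Density* [2, Theorem 2.56]: if a Radon measure $\vartheta$ satisfies $\limsup_{r\to0}\vartheta(B_r(y))/(\omega r^{d-1})\ge t$ on a Borel set, then $\vartheta\ge t\mathcal H^{d-1}$ on that set.

Suppose that all truncations $u^n=\max(-n,\min(u,n))$ belong to $BV(\Omega)$. Then $u$ has an approximate gradient $\nabla u$, a jump set $J_u=\bigcup_nJ_{u^n}$, and traces $u^\pm\in[-\infty,\infty]$. We orient the normal $\nu$ of $J_u$ so that $u^+>u^-$. Put

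$$z=\Phi(\nabla u),\qquad g_0(\zeta^+,\zeta^-,\nu)=|\zeta^+-\nu|+|\zeta^--\nu|.$$

**Definition 2.1.** The space $\mathscr X(\Omega)$ consists of all $u\in L^1(\Omega)$ such that $z$ and all $u^n$ belong to $BV$, $D^cu^n=\tilde z\,|D^cu^n|$ for all $n$, and the measure

$$\mu_u(A)=|Dz|(A\setminus J_u)+\int_{A\cap J_u}g_0(z^+,z^-,\nu)\,d\mathcal H^{d-1}$$

is finite.

We write $\mu=\mu_u$ and $J=J_u\cup J_z$, and note that $|Dz|\le\mu$. Points of $J_u$ are *edge* points, and points of $J_z\setminus J_u$ are *crease* points. The rescaling $u\mapsto(u(y+r\,\cdot)-a)/r$ multiplies $\mu$ by $r^{1-d}$. Pasting two elements of $\mathscr X$ along a Lipschitz hypersurface gives an element of $\mathscr X$, and the interface carries at most $4$ units of $\mu$ per unit area.

For $|\zeta|<1$, let $U_\zeta(x)=\Phi^{-1}(\zeta)\cdot x$. For $|\zeta|=1$, let $U_\zeta(x)=\pm\infty$ when $\pm\zeta\cdot x>0$. Put $B^\pm=B\cap\{\pm x\cdot\nu>0\}$. For $\zeta^\pm\in\overline B$, consider

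$$\frac1\omega\inf\Big\{\liminf_kR(u_k;B):\ u_k\in C^\infty(\overline B),\ \ \Phi(\nabla u_k)\to\zeta^\pm\text{ and }u_k\to U\text{ in measure on }B^\pm\Big\}. \tag{2.2}$$

- The **edge density** $g(\zeta^+,\zeta^-,\nu)$ is (2.2) with $U=\pm\infty$ on $B^\pm$.
- The **crease density** $\kappa(\zeta^+,\zeta^-,\nu)$ is (2.2) with $U=U_{\zeta^\pm}$ on $B^\pm$.

We use $\kappa$ only for *compatible* triples. This means that any $\zeta^\pm$ of unit length is parallel to $\nu$, and that $\Phi^{-1}(\zeta^+)-\Phi^{-1}(\zeta^-)$ is parallel to $\nu$ when both lie in $B$. By rotation and diagonal arguments, both infima are attained and both densities are lower semicontinuous.

## 3. Local structure of finite-energy images

### 3.1. Slicing and traces

Let $u\in\mathscr X$, and let $I$ be a segment of a generic line with direction $e$. List the values of $z$ along $I$ in order, inserting $\nu$ between the two traces at each point of $I\cap J_u$. We call this the *completed curve* of $I$, and denote its total variation by $\mathsf m(I)$. The slicing theorems and Definition 2.1 give the following facts.

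- The integral of $\mathsf m$ over the parallel chords of a convex open set $A$ is at most $\mu(A)$.
- The derivative of $u|_I$ is $e\cdot\Phi^{-1}(z)$ almost everywhere.
- If the completed curve stays in a compact subset of $B$, then $u|_I$ is Lipschitz.
- If it stays in $\{\zeta:\zeta\cdot e>0\}$, then $u|_I$ is nondecreasing.

Let $\operatorname{dev}_c(I)$ be the supremum of the distance from $c\in\overline B$ to points of the completed curve. We have $\operatorname{dev}_c([x,x'])\le|z(x)-c|+\mathsf m([x,x'])$. Hence, for bounded convex open $A$,

$$\int_A\!\int_A\operatorname{dev}_c([x,x'])\,dx\,dx'\le C_A\,m\qquad\text{whenever}\quad m\ge\mu(A)+\int_A|z-c|. \tag{3.1}$$

**Lemma 3.1.** *Let $c=\Phi(\mathbf p)$ with $|\mathbf p|\le M$, and let $A,m$ be as in (3.1). There is an affine function $\ell$ with gradient $\mathbf p$ such that*

$$\int_A\min(|u-\ell|,1)\le C_{A,M}\,m. \tag{3.2}$$

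*If $A\supset B_3$ and $|\mathbf p|\ge\frac12$, then also $|B_2\cap(\{u>t\}\triangle\{\ell>t\})|\le C_{A,M}\,m$ for every $t$.*

*Proof.* Since $\Phi^{-1}$ is Lipschitz near $c$, we have
$$\min(\operatorname{osc}_I(u-\mathbf p\cdot x),1)\le C_{A,M}\operatorname{dev}_c(I).$$
Insert this into (3.1) and fix a suitable $x'$ to obtain (3.2).

Now let $I$ be a chord of $B_3$ that is parallel to $\mathbf p$ and meets $B_2$. The symmetric difference meets $I$ in length at most
$$C\min\big(\sup_I|u-\ell|,1\big)\le C_{A,M}\Big(\mathsf m(I)+\int_I|z-c|+\int_I\min(|u-\ell|,1)\Big).$$
Integration over these chords completes the proof. ∎

If two affine functions satisfy (3.2) on a common unit ball with $m$ small, they differ by $O(m)$ on bounded sets. We will use this repeatedly.

Let $\Gamma$ be a $C^1$ hypersurface with normal $\nu$. Call $y\in\Gamma$ *regular* if the traces $u^\pm(y)$ and $z^\pm(y)$ exist and $\mu(B_r(y)\setminus\Gamma)=o(r^{d-1})$. By the trace and density theorems, $\mathcal H^{d-1}$-almost every point of $\Gamma$ is regular.

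**Lemma 3.2.** *At a regular point $y$, as $r\to0$,*
$$\frac{u(y+rx)-u^\pm(y)}r\to U_{z^\pm(y)}(x)\quad\text{locally in measure on }\{\pm x\cdot\nu>0\}.$$
*If $u^\pm(y)$ is infinite, the quotient is understood as $-u^\pm(y)$.*

*Proof.* We treat the plus side and put $\zeta=z^+(y)$.

Suppose $|\zeta|<1$. Take any ball $A\Subset\{x\cdot\nu>0\}$ that overlaps $A/2$. Lemma 3.1 gives numbers $a_r$ such that $(u(y+r\,\cdot)-a_r)/r\to U_\zeta$ in measure on $A$. On the overlap we find $a_r-a_{r/2}=o(r)$. Summation over dyadic scales gives $a_r-u^+(y)=o(r)$.

Suppose $|\zeta|=1$. Take $\xi$ with $\xi\cdot\nu>0$ and $\xi\cdot\zeta>0$, and a small ball $A$ around $\xi$. By (3.1) on the convex hull of $A\cup A/2$,
$$\big(u(y+rx)-u(y+rx')\big)/r\to+\infty\quad\text{in measure on }A\times A/2.$$
If $b_r$ is a median of $u$ on $y+rA$, it follows that $(u(y+r\,\cdot)-b_{r/2})/r\to+\infty$ in measure on $A$. Thus $b_r\ge b_{r/2}$ for all small $r$. Since $b_r\to u^+(y)$, we get $b_{r/2}\ge u^+(y)$, and the claim follows on $A$. The case $\xi\cdot\zeta<0$ is symmetric. ∎

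**Lemma 3.3.** *At $\mathcal H^{d-1}$-almost every point of $\Gamma$, any trace $z^\pm$ of unit length is parallel to $\nu$. At almost every point of $\Gamma\setminus J_u$, the triple $(z^+,z^-,\nu)$ is compatible.*

*Proof.* Let $y(s)$ be a compact $C^1$ coordinate curve of $\Gamma$. Write $U_s=U_{z^+(y(s))}$ and $a(s)=u^+(y(s))$. For $\alpha\in\mathbb R$, let $A_\alpha$ be the set of $s$ such that $y(s)$ is regular, $a(s)$ is finite and $U_s(y'(s))>\alpha$. We claim that $A_\alpha$ is a countable union of sets on each of which

$$a(s')-a(s)>\alpha(s'-s)\qquad\text{for }s<s'. \tag{3.3}$$

Fix $s\in A_\alpha$. Near $y'(s)/2$ we can find a rational ball $B_{2\rho}(\xi)\Subset\{x\cdot\nu>0\}$ and a rational $b$ such that $U_s(x)>b$ and $U_s(x-y'(s))<b-\alpha$ on the closure of this ball. By Lemma 3.2, there is $j$ such that, for $r<1/j$, each of the inequalities
$$u(y(s)+rx)>a(s)+br,\qquad u(y(s)-ry'(s)+rx)<a(s)+(b-\alpha)r$$
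fails on a subset of $B_{2\rho}(\xi)$ of measure less than $|B_\rho|/2$.

Group the parameters according to $(\xi,\rho,b,j)$, and cut each group into pieces of small diameter. Let $s<s'$ lie in one piece and put $r=s'-s$. Then $|y(s')-ry'(s')-y(s)|<\rho r$. So some point of $y(s)+rB_\rho(\xi)$ satisfies the first inequality for $s$ and the second for $s'$. This proves (3.3).

Suppose that $|z^+|=1$ and $z^+\ne\pm\nu$ on a set of positive measure. There $U_{z^+}$ takes both infinite values on the plus side, so $u^+$ is finite by Lemma 3.2. By Fubini's theorem, $\bigcap_\alpha A_\alpha$ has positive measure on some suitably oriented coordinate curve. By (3.3) with $\alpha=0$, the function $a$ is bounded and increasing on a subset of positive outer measure. By (3.3) with $\alpha=1,2,\dots$, its monotone extension has a finite derivative at only countably many points of this subset. This contradicts Lebesgue's differentiation theorem. The minus side is the same.

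Finally, suppose that $u^+=u^-$ and that the slopes $\mathbf p^\pm=\Phi^{-1}(z^\pm)$ have different tangential parts on a set of positive measure. Then, for some oriented curve and some rational $\alpha$, we have $\mathbf p^+\cdot y'>\alpha>\mathbf p^-\cdot y'$ at uncountably many regular points of this set. Apply (3.3) to $u$ on the plus side, and to $-u$ on the minus side with $-\alpha$. Two of these points then satisfy contradictory inequalities. ∎

### 3.2. Rigidity of local histograms

The constant in Lemma 3.1 deteriorates as the slope grows. For steep images we compare histograms instead. Fix a smooth radial probability density $\eta$ that is positive in $B$ and zero outside, and put

$$P(x,t)=\int_{\{u>t\}}\eta(x-y)\,dy,\qquad N(s)=\int_{\{y_d<s\}}\eta,\qquad L=3\sqrt d,\qquad h=\frac1{32d}.$$

For a function of $t$, let $\|\cdot\|_V$ be its supremum norm plus its total variation.

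**Lemma 3.4.** *Let $\varphi(2)\le|c|\le1$ and $n=c/|c|$. Let $m$ be as in (3.1) with $A=B_L$, and suppose $m\le1/C$. There is a nondecreasing $1$-Lipschitz function $\sigma$ with $\sigma(\pm\infty)=\pm2$ such that*

$$\|P(x,\cdot)-N(n\cdot x-\sigma(\cdot))\|_V\le Cm\qquad\text{for }|x|\le\tfrac12. \tag{3.4}$$

*Moreover, let $I_k$ be consecutive intervals of length $h$ on which $|\sigma|<2$, and let $w_k$ be the mean of $\sigma'$ on $I_k$. Then*

$$\sup_k\big|\beta(w_k)-|c|\big|+\sum_k|\beta(w_{k+1})-\beta(w_k)|\le Cm. \tag{3.5}$$

*Proof.* Rotate so that $n=e_d$. Put $Q'=(-2,2)^{d-1}$ and $Q=Q'\times(-2,2)$.

*Step 1: an estimate with no derivative in the grey level.* For $i<d$, let $T=(z_de_i-z_ie_d)/|c|$. Then $T\cdot z=0$ and $|T-e_i|\le C|z-c|$. Given $\theta\in C^1_c(Q\times\mathbb R)$, put $v(y)=\theta(y,u(y))$. With stars denoting averages of traces, the product rule gives
$$\int v^*\,d(\operatorname{div}T)+\int T^*\cdot dDv=0.$$
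The diffuse part of $Du^n$ is parallel to $\tilde z$, so the term containing $\partial_t\theta$ vanishes. On $J_u$ we have $|T^*\cdot\nu|\le Cg_0$ and $|v^+-v^-|\le2\|\theta\|_\infty$. Therefore

$$\Big|\int_Q(\partial_i\theta)(y,u(y))\,dy\Big|\le Cm\big(\|\theta\|_\infty+\|\partial_i\theta\|_\infty+\|\partial_d\theta\|_\infty\big). \tag{3.6}$$

*Step 2: parallel lines have nearly equal histograms.* For $\chi\in C_c^1(-2,2)$, let $\pi^\chi_{y'}$ be the image of the measure $\chi(s)\,ds$ under $s\mapsto u(y',s)$. Fix a probability density $\varrho\in C_c^\infty(-2,2)$. Let $\bar\pi$ be the average of $\pi^\chi_{y'}$ with weight $\prod_{i<d}\varrho(y_i)$.

Given $b_0\in C_c^1(Q'\times\mathbb R)$ with $|b_0|\le1$, define successively, for $i<d$,
$$b_i=\varrho(y_i)\int b_{i-1}\,dy_i,\qquad \theta_i=\int_{-2}^{y_i}(b_{i-1}-b_i).$$
The functions $\theta_i$ have compact support, and $|\theta_i|+|\partial_i\theta_i|\le C$. Apply (3.6) to $\theta_i(y',t)\chi(y_d)$ and sum over $i$. This yields
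$$\Big|\int_{Q'}\!\int b_0\,d(\pi^\chi_{y'}-\bar\pi)\,dy'\Big|\le Cm\|\chi\|_{C^1}.$$
Taking the supremum over $b_0$, we obtain, in the total variation norm,
$$\int_{Q'}\!\int_{Q'}\|\pi^\chi_{y'}-\pi^\chi_{y''}\|\,dy'dy''\le Cm\|\chi\|_{C^1}.$$

Let $\chi_j(s)=\chi_0(s)e^{\mathrm i\pi js/2}$, where $\chi_0$ is a cutoff equal to $1$ on $[-\frac32,\frac32]$. Put
$$\Delta(y',y'')=\sum_{j\in\mathbb Z}(1+|j|)^{-3}\|\pi^{\chi_j}_{y'}-\pi^{\chi_j}_{y''}\|.$$
Then $\iint\Delta\le Cm$. By Fourier expansion, every $\chi\in C^3$ supported in $[-\frac32,\frac32]$ satisfies

$$\|\pi^\chi_{y'}-\pi^\chi_{y''}\|\le C\|\chi\|_{C^3}\Delta(y',y''). \tag{3.7}$$

*Step 3: choice of a profile.* Choose a generic segment $I=\{y''\}\times(-2,2)$ with
$$\int\Delta(y',y'')\,dy'+\mathsf m(I)+\operatorname{dev}_c(I)\le Cm.$$
For small $m$, the function $G=u(y'',\cdot)$ is strictly increasing. Let $\sigma$ be its generalized inverse, extended by $\pm2$. Apply (3.7) with $\chi(s)=\eta(x'-y',x_d-s)$ and integrate in $y'$. The two resulting measures give the half-line $(t,\infty)$ the masses $P(x,t)$ and $N(x_d-\sigma(t))$. This proves (3.4).

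When $|\sigma(t)|<2$, let $\hat z(t)$ be the value of $z$ at $(y'',\sigma(t))$, replaced by $\nu$ at edge points. It runs through the completed curve in order. Hence its variation and its distance from $c$ are at most $Cm$.

Define $w(t)$ by $\beta(w)=|\hat z|$. We claim that $\sigma'=w|\hat z|/\hat z_d$ almost everywhere. On the grey levels corresponding to the absolutely continuous part of $DG$, this is the identity $\sigma'=1/\partial_du$. On those corresponding to the singular part, $|\hat z|=1$ and both sides vanish.

Since $G'$ is bounded below, $\sigma$ is Lipschitz. The identity now gives $\sigma'\le1$ and $|\sigma'-w|\le Cm\sigma'$. Let $\bar w_k$ be the mean of $w$ on $I_k$. Then $\sum_k|w_k-\bar w_k|\le Cm$. By monotonicity, $\beta(\bar w_k)$ lies between the infimum and the supremum of $|\hat z|$ on $I_k$. Thus (3.5) holds for $\bar w_k$. It holds for $w_k$ because $\beta$ is Lipschitz. ∎

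## 4. Bounds on the densities and the lower bound

Let $\operatorname{arc}(\mathbf p^+,\mathbf p^-)$ be the length of the curve $\Phi([\mathbf p^-,\mathbf p^+])$. The next lemma is a mollification estimate of the kind used in [10].

**Lemma 4.1.** *We have $\operatorname{arc}(\mathbf p^+,\mathbf p^-)\le2|\Phi(\mathbf p^+)-\Phi(\mathbf p^-)|$. If $v$ is Lipschitz with $\nabla v\in BV$ near the closure of a bounded open set $O$, then*
$$\limsup_{\delta\to0}R(v*\eta_\delta;O)\le|D\Phi(\nabla v)|(\overline O\setminus J_{\nabla v})+\int_{\overline O\cap J_{\nabla v}}\operatorname{arc}(\nabla v^+,\nabla v^-)\,d\mathcal H^{d-1}.$$

*Proof.* Parametrize the segment as $\mathbf p=\mathbf p'+se$, with $|e|=1$ and $\mathbf p'\perp e$. Its image has coordinates $a(s)=\psi(|\mathbf p|)|\mathbf p'|$ and $b(s)=\psi(|\mathbf p|)s$. Here $b$ is odd and increasing, and $a$ is even and nonincreasing in $|s|$. Also,
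$$a(0)-a(s)\le\psi(|\mathbf p|)(|\mathbf p|-|\mathbf p'|)\le|b(s)|.$$
If $s$ keeps its sign, both coordinates are monotone and the length is at most $\sqrt2$ times the chord. Otherwise, the length is at most twice the increment of $b$.

Write $D^2v=A|D^2v|$ and $v_\delta=v*\eta_\delta$. By Fubini's theorem,
$$R(v_\delta;O)\le\iint1_O(y+\delta x)\,\eta(x)\,\big|D\Phi(\nabla v_\delta(y+\delta x))A(y)\big|\,dx\,d|D^2v|(y).$$
The argument of $D\Phi$ tends to the approximate limit of $\nabla v$ at $y$, or to $\nabla v^-+N(x\cdot\nu)(\nabla v^+-\nabla v^-)$ at a jump point. Under $\eta\,dx$, the variable $N(x\cdot\nu)$ is uniform on $[0,1]$. Dominated convergence and the chain rule finish the proof. ∎

**Lemma 4.2.** *The densities satisfy*

$$|\zeta^+-\zeta^-|\le\kappa\le2|\zeta^+-\zeta^-|,\qquad g_0/\sqrt d\le g\le2g_0. \tag{4.1}$$

*Also, $\kappa\le\operatorname{arc}(\mathbf p^+,\mathbf p^-)$ if $\zeta^\pm=\Phi(\mathbf p^\pm)$, and $g(\alpha\nu,\alpha'\nu,\nu)=2-\alpha-\alpha'$ for $\alpha,\alpha'\in[0,1]$.*

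*Proof.* For finite slopes, apply Lemma 4.1 to $U$ in the case of $\kappa$. In the case of $g$, apply it to
$$\max\big(\mathbf p^-\cdot x-n,\ \min(n^2x\cdot\nu,\ \mathbf p^+\cdot x+n)\big)$$
and let $n\to\infty$. This gives all the upper bounds, since arcs equal chords when the slopes are parallel to $\nu$. They extend to unit traces by lower semicontinuity. The lower bound for $\kappa$ follows from the lower semicontinuity of the total variation.

For the lower bound on $g$, let $u_k$ be admissible and put $z_k=\Phi(\nabla u_k)$. Let $V$ be a Lipschitz vector field on $\overline B$ with $|DV|\le1$ and $V(e)\cdot e\ge0$ for $|e|=1$. By (2.1), $V(z_k)\cdot\nabla u_k\ge-C$. Put $\theta_k=(u_k^n+n)/(2n)$, which tends to $1_{B^+}$. For $\chi\in C_c^1(B;[0,1])$,
$$\int\theta_k|\nabla z_k|\ge-\int\chi\theta_k\operatorname{div}V(z_k)\ge\int\theta_kV(z_k)\cdot\nabla\chi-\frac Cn.$$
Hence $\liminf\int\theta_k|\nabla z_k|\ge-\omega V(\zeta^+)\cdot\nu-C/n$. The same holds with $1-\theta_k$, $\zeta^-$ and a second such field $V'$. Adding the two estimates gives
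$$g\ge-V(\zeta^+)\cdot\nu-V'(\zeta^-)\cdot\nu.$$

The choice $V=V'=(|\zeta|-1)\nu$ yields $g\ge2-|\zeta^+|-|\zeta^-|$. Next, write $\nu-\zeta^+=|\nu-\zeta^+|(a\nu+b)$ with $a\ge0$, $b\perp\nu$ and $a^2+|b|^2=1$. The field
$$V(\zeta)=d^{-1/2}\big(a(\zeta-\nu)+(b\cdot\zeta)\nu-(\nu\cdot\zeta)b\big)$$
has the required properties, and $-V(\zeta^+)\cdot\nu=|\nu-\zeta^+|/\sqrt d$. Choosing $V'$ in the same way proves (4.1). ∎

For $u\in\mathscr X(\Omega)$, let $\mathcal E(u)$ denote the right side of (1.2). It is well defined and finite by Lemmas 3.3 and 4.2. Let $\gamma(y)$ be its surface density at $y\in J$.

**Theorem 4.1.** *Let $u_k\in C^\infty(\overline\Omega)$ be bounded in $L^1$ or convergent in measure to an $L^1$ function, and let $\sup_kR(u_k)<\infty$. Then a subsequence converges almost everywhere to some $u\in\mathscr X(\Omega)$, and $\mathcal E(u)\le\liminf R(u_k)$ along it.*

*Proof.* Put $z_k=\Phi(\nabla u_k)$. The divergence theorem gives
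$$\int z_k\cdot\nabla u_k^n\le n\big(\sqrt d\,R(u_k)+\mathcal H^{d-1}(\partial\Omega)\big).$$
Since $|\mathbf p|\le1+C\Phi(\mathbf p)\cdot\mathbf p$, each truncation is bounded in $BV$. We may therefore assume that $u_k\to u\in L^1$ and $z_k\to\zeta\in BV$ almost everywhere, and that $|\nabla z_k|\,dx\rightharpoonup\vartheta\ge|D\zeta|$.

We identify $\zeta$ by an argument on lines, in the spirit of [4, Theorem 2.4]. Fix a direction $e$. By Fatou's lemma, on almost every line parallel to $e$, a subsequence of the measures $|\partial_ez_k|\,ds$ has a finite weak limit. Let $s$ not be an atom of this limit. Then $z_k$ is uniformly close to $\zeta(s)$ on a small interval around $s$, for all large $k$. Consequently, the derivative of the slice of $u$ at $s$ equals
$$e\cdot\Phi^{-1}(\zeta(s))\ \text{ if }|\zeta(s)|<1,\qquad\pm\infty\ \text{ if }|\zeta(s)|=1\text{ and }\pm e\cdot\zeta(s)>0.$$

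The slices of $u^n$ have finite derivatives almost everywhere. Using the coordinate directions, we get $|\zeta|<1$ and $\zeta=\Phi(\nabla u)=z$ almost everywhere. Now write $D^cu^n=\xi|D^cu^n|$. At almost every point for the Cantor part of a slice, the derivative is infinite with the sign of $e\cdot\xi$. Hence $|\tilde z|=1$ and $(e\cdot\tilde z)(e\cdot\xi)\ge0$ hold $|D^cu^n|$-almost everywhere, for a countable dense set of $e$. This forces $\xi=\tilde z$.

On $J$ we use the blow-up method [5]. Let $y\in J_u$ be regular and $a\in(u^-(y),u^+(y))$. Given $r_j\to0$, choose $k_j$ so large that the functions $(u_{k_j}(y+r_j\,\cdot)-a)/r_j$ are admissible for $g$ and
$$R(u_{k_j};B_{r_j}(y))\le\vartheta(\overline B_{r_j}(y))+r_j^d.$$
The density theorem gives $\vartheta\ge g\,\mathcal H^{d-1}$ on $J_u$. By (4.1), $u\in\mathscr X(\Omega)$.

We may now use Lemma 3.2. At almost every crease point, the same argument with $a=u^+=u^-$ produces a sequence admissible for $\kappa$. If this common trace is $\pm\infty$, then $U\equiv\mp\infty$ by Lemma 3.2, and we let $a=a_j\to\pm\infty$ fast enough. Thus $\vartheta\ge\gamma\mathcal H^{d-1}$ on $J$. Together with $\vartheta\ge|Dz|$ on $\Omega\setminus J$, this proves the theorem. ∎

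## 5. Piecewise-linear approximation and the diffuse energy

### 5.1. Approximation with a uniform constant

Fix $u\in\mathscr X(\Omega)\cap L^p(\Omega)$ and an open set $O\Subset\Omega$. A *cell* $q$ is a closed cube of the grid $\varepsilon h\mathbb Z^d$, with centre $x_q$. Let $c_q$ be the mean of $z$ on $B_{L\varepsilon}(x_q)$, and put
$$m_q=\varepsilon^{1-d}\mu(B_{3L\varepsilon}(x_q))+\varepsilon^2.$$
We construct the graph of the approximation as the zero set of a simplicial interpolant, as in [1]. The interpolated data come from the local histograms.

**Theorem 5.1.** *For small $\varepsilon$, there are continuous piecewise-linear functions $v_\varepsilon$, converging to $u$ in $L^p(O)$, such that every cell meeting $O$ satisfies*

$$|D\Phi(\nabla v_\varepsilon)|(q)\le Cm_q\varepsilon^{d-1}. \tag{5.1}$$

*If $|c_q|\le\varphi(M)$ and $m_q\le1/C_M$, let $\ell_q$ be the affine function given by Lemma 3.1, rescaled to $B_{L\varepsilon}(x_q)$, with $c=c_q$. Then*

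$$\varepsilon^{-1}\|v_\varepsilon-\ell_q\|_{L^\infty(q)}+\|\nabla(v_\varepsilon-\ell_q)\|_{L^\infty(q)}+\varepsilon^{1-d}|D^2v_\varepsilon|(q)\le C_Mm_q. \tag{5.2}$$

*Proof.* Replace $u$ by $u(\varepsilon\,\cdot)/\varepsilon$, so that the grid size is $h$. Let $\Theta$ be smooth and nondecreasing on $[0,1]$, with $\Theta(N(s))=s$ for $|s|\le\frac12$. For a grid node $x$, let $c_x$ be the mean of $z$ on $B_L(x)$. If $|c_x|<\varphi(1)$, let $\ell_x$ be the corresponding affine function from Lemma 3.1. Set

$$H(x,t)=-\varepsilon^2\arctan t+\begin{cases}\Theta(P(x,t)),&|c_x|\ge\varphi(1),\\ \ell_x(x)-t,&|c_x|<\varphi(1).\end{cases}$$

Let $\hat H$ be the linear interpolant of $H$ on the Kuhn triangulation of $h\mathbb Z^{d+1}$. Each simplex of this triangulation has a path of edges with one edge in each coordinate direction. The partial derivatives of $\hat H$ are the difference quotients along these edges. Hence $\partial_t\hat H<0$, and the equation $\hat H(x,v(x))=0$ has at most one solution.

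Call $q$ *good* if $m:=\mu(B_{2L}(x_q))+\varepsilon^2\le m_0$, where $m_0=m_0(d,\psi)$ is small. We estimate $v$ on the tripled cell $3q$. Put the origin at $x_q$ and write $c=c_q$. By Poincaré's inequality, $\int_{B_{2L}}|z-c|\le Cm$, so $|c_x-c|\le Cm$ at the nodes of $3q$. These nodes satisfy $|x|\le\frac1{16}$.

*Case 1: $c=\Phi(\mathbf p)$ with $|\mathbf p|\le M$, and $m\le1/C_M$.* Put $\ell=\ell_q$ and $H_0(x,t)=(\ell(x)-t)/\max(|\mathbf p|,1)$. We claim that $|H-H_0|\le C_Mm$ at all nodes where $|H_0|\le\frac14$.

If $|c_x|<\varphi(1)$, this follows from $|\mathbf p|\le1+Cm$ and $|\ell_x(x)-\ell(x)|\le C_Mm$. Otherwise $|\mathbf p|\ge1-Cm$, and the claim follows from Lemma 3.1, which gives
$$\big|P(x,t)-N\big((\ell(x)-t)/|\mathbf p|\big)\big|\le C_Mm.$$

Thus $|\hat H-H_0|+|\nabla(\hat H-H_0)|\le C_Mm$ on the simplices over $3q$ that meet $\{|H_0|\le\frac18\}$. There are at most $C_M$ such simplices. So $v$ exists on $3q$ and satisfies (5.2) with $m$ in place of $m_q$. Taking $M=2$ gives (5.1) for good cells with $|c|\le\varphi(2)$.

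*Case 2: $|c|>\varphi(2)$.* The graph may now cross arbitrarily many simplices. All nodes of $3q$ use the first formula for $H$. By (3.4) and the smoothness of $\Theta$, on the interval $\{|\sigma|\le\frac14\}$ we have
$$H(x,t)=n\cdot x-\sigma(t)+e(x,t),\qquad\|e(x,\cdot)\|_V\le Cm.$$
Choose integers $k_\pm$ with $\pm\sigma(k_\pm h)\in[\frac18,\frac14]$. Then $\hat H(x,\cdot)$ changes sign between $k_-h$ and $k_+h$, so $v$ exists on $3q$.

For $k_-\le k<k_+$, let $I_k=[kh,(k+1)h]$, let $w_k$ be as in Lemma 3.4, and put
$$\delta_k=\max_x|e(x,(k+1)h)-e(x,kh)|,$$
the maximum being over the nodes of $3q$. Then $\sum\delta_k\le Cm$ and $\sum w_k\le C$.

Fix a Kuhn simplex $\tau\subset3q$ of $\mathbb R^d$, and let $b_k$ be the gradient of $\hat H(\cdot,kh)$ on $\tau$. We have $|b_k-n|\le Cm$ and $|b_{k+1}-b_k|\le C\delta_k$. On each of the $d+1$ simplices of $\tau\times I_k$,
$$b:=\nabla_x\hat H=b_k+O(\delta_k),\qquad w:=-\partial_t\hat H=w_k+O(\delta_k).$$
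Since $\nabla v=b/w$ and $\beta$ is Lipschitz,

$$\Phi(\nabla v)=\beta\Big(\frac w{|b|}\Big)\frac b{|b|}=\beta(w_k)\frac{b_k}{|b_k|}+O(\delta_k+mw_k). \tag{5.3}$$

For each $k$, the function $v$ has at most $d+1$ affine pieces in $\tau$ with values in $I_k$. They are convex and so have bounded perimeter. Adjacent pieces have equal or consecutive indices. By (5.3) and (3.5), the variation of $\Phi(\nabla v)$ inside $\tau$ is at most
$$C\sum_k\big(\delta_k+mw_k+|\beta(w_{k+1})-\beta(w_k)|\big)\le Cm.$$
Also $|\Phi(\nabla v)-c|\le Cm$, so the faces between different simplices $\tau$ contribute at most $Cm$. This proves (5.1) for $v$ on all good cells.

*The remaining cells.* Let $\rho$ be the Kuhn interpolant on $\mathbb R^d$ that equals $0$ at the vertices of bad cells and $1$ at the other nodes. Put $v_\varepsilon=0$ on bad cells, and
$$v_\varepsilon=\max(-\Lambda\rho,\min(v,\Lambda\rho))\quad\text{on good cells}.$$
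Choose $\Lambda>\sup|v|$ so large that each set $\{\Lambda\rho=\pm v\}$ lies in a $1$-Lipschitz graph in every simplex where $\rho$ is not constant. The new interfaces then have area at most $C$ in each cell, and $\Phi(\nabla v_\varepsilon)$ jumps by at most $2$ across them. They occur only within two cells of a bad cell, where $m_q>m_0$. So (5.1) holds for all cells, and (5.2) is unaffected.

*Convergence.* Let $x$ lie in a good cell. In Case 1 with $M=2$, we have $|u-v(x)|\le C$ on half of $B$. In Case 2, (3.4) shows that each of $\{u>v(x)\}$ and $\{u\le v(x)\}$ fills a fixed fraction of $B$. In the original variables, both cases give
$$|v(x)-u(x)|\le C\varepsilon+C\varepsilon^{-d}\int_{B_{2\varepsilon}(x)}|u(y)-u(x)|\,dy.$$
The right side tends to zero in $L^p$. The modified cells have total volume $O(\varepsilon)$, and on them $v_\varepsilon=0$ or $|v_\varepsilon|\le|v|$. Hence $v_\varepsilon\to u$ in $L^p(O)$. ∎

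### 5.2. Recovering the diffuse energy exactly

Call a compact set $K\subset\Omega\setminus J$ *uniform* if $\tilde z|_K$ is continuous, $|\tilde z|<1$ on $K$, and
$$r^{1-d}\mu(B_r(y))+r^{-d}\int_{B_r(y)}|z-\tilde z(y)|\to0\quad\text{uniformly for }y\in K.$$
Off $J$, the measure $\mu$ vanishes on sets of $\sigma$-finite $\mathcal H^{d-1}$ measure. By the density theorem and the theorems of Egorov and Lusin, uniform sets exhaust $\{|\tilde z|<1\}\setminus J$ in $\mu$-measure. Near such a set we use a Whitney-type construction.

**Lemma 5.1.** *Let $K\subset O$ be uniform. There are Lipschitz functions $W_j\to u$ in $L^p(O)$, with $\nabla W_j\in BV(O)$, such that $\Phi(\nabla W_j)$ has approximate limit $\tilde z$ at every point of $K$, and*
$$\limsup_j|D\Phi(\nabla W_j)|(O\setminus K)\le C\mu(\Omega\setminus K).$$
*The constant does not depend on $K$.*

*Proof.* Put $\varepsilon_i=2^{-i}$, $v_i=v_{\varepsilon_i}$ and $d_K=\operatorname{dist}(\cdot,K)$. Choose smooth cutoffs $\chi_i$, equal to $1$ for $d_K\le10L\varepsilon_i$ and to $0$ for $d_K\ge14L\varepsilon_i$, with $|\nabla^l\chi_i|\le C\varepsilon_i^{-l}$ for $l\le2$. For large $j$, set
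$$W_j=v_j+\sum_{i\ge j}\chi_i(v_{i+1}-v_i).$$

Consider cells of generation $i$ within distance $20L\varepsilon_i$ of $K$. Uniformly over these cells, $m_q\to0$ and $c_q-\tilde z(y)\to0$, where $y$ is a nearest point of $K$. Hence (5.2) applies with a fixed $M$. The affine functions of generations $i$ and $i+1$ approximate $u$ on a common ball. Therefore $v_{i+1}$ also satisfies (5.2) on $q$, with the same $\ell_q$.

Near the shell $A_i=\{8L\varepsilon_i\le d_K\le16L\varepsilon_i\}$ we have $W_j=v_i+\chi_i(v_{i+1}-v_i)$. Thus
$$|D^2W_j|(A_i)\le C_M\,\mu(\{4L\varepsilon_i<d_K<20L\varepsilon_i\})+O(\varepsilon_i).$$
The sum of these bounds over $i\ge j$ tends to zero as $j\to\infty$. On $\{d_K>16L\varepsilon_j\}$ we have $W_j=v_j$, and (5.1) bounds the energy by $C\mu(\Omega\setminus K)+O(\varepsilon_j)$.

It remains to check the behaviour across $K$. The terms of the series are $O(\varepsilon_i)$, so it converges uniformly. The partial sum over $i<n$ equals $v_n$ on $\{d_K<20L\varepsilon_n\}$. By (5.2), the gradients of the partial sums are bounded in $L^\infty\cap BV$, and hence so is $\nabla W_j$. Finally, (5.2) and the continuity of $\tilde z|_K$ show that $\Phi(\nabla W_j)$ has essential limit $\tilde z(y)$ at each $y\in K$. ∎

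**Lemma 5.2.** *The set $Z=\{|\tilde z|=1\}\setminus J$ satisfies $\mu(Z)=0$.*

*Proof.* We first show that $Dz$ is symmetric on $Z$. For $M\ge1$, define a Lipschitz map on $\overline B$ by
$$Y_M(\zeta)=\Phi^{-1}(\zeta)/M\ \text{ if }|\zeta|\le\varphi(M),\qquad Y_M(\zeta)=\zeta/|\zeta|\ \text{ otherwise}.$$
We examine $\operatorname{curl}Y_M(z)$, the antisymmetric part of $DY_M(z)$. Off $J$, locality gives the following.

- On $\{|\tilde z|\le\varphi(M)\}$ it vanishes, because on each uniform subset $Y_M(z)$ agrees with the gradient $\nabla W_j/M$.
- On $\{\varphi(M)<|\tilde z|<1\}$ it equals $\operatorname{curl}Y_1(z)$. Its mass there tends to zero as $M\to\infty$.
- On $Z$ it equals $\operatorname{curl}z$.

On $J$, its density is at most $\Delta_M=|\Pi(Y_M(z^+)-Y_M(z^-))|$, where $\Pi$ is the projection onto $\nu^\perp$. By Lemma 3.3, $\Delta_M\to0$ almost everywhere. We check that $\Delta_M$ is dominated by a multiple of the density of $\mu$.

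We always have $|\Pi Y_M(\zeta)|\le C|\Pi\zeta|$. This suffices at edge points, where $|\Pi z^\pm|\le|z^\pm-\nu|$. It also suffices at crease points with a unit trace, where $|\Pi z^\pm|\le|z^+-z^-|$. At the other crease points, the slopes have a common tangential part $\mathbf p'$, and
$$\Delta_M=|\mathbf p'|\,\Big|\frac1{\max(|\mathbf p^+|,M)}-\frac1{\max(|\mathbf p^-|,M)}\Big|\le\Delta_1\le C|z^+-z^-|.$$
So $\operatorname{curl}Y_M(z)$ converges in total variation to the restriction of $\operatorname{curl}z$ to $Z$. But $Y_M(z)\to0$ in $L^1$, since $|z|<1$ almost everywhere. This proves the symmetry.

Next, the coarea formula gives $Dz_i=\int D1_{\{z_i>t\}}\,dt$. By Lemma 3.3, the normal of each of these reduced boundaries is $\pm\tilde z$ at almost every one of its points in $Z$. Hence $Dz=a\otimes\tilde z\,|Dz|$ on $Z$, with $|a|=1$. Symmetry forces $a=\pm\tilde z$. On the other hand, $D|z|^2=0$ on $Z$ by locality, so $a\cdot\tilde z=0$. Therefore $|Dz|(Z)=0$. ∎

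**Lemma 5.3.** *There is $C_1=C_1(d,\psi)\ge1$ such that every $u\in\mathscr X(\Omega)\cap L^p(\Omega)$ satisfies*
$$\overline R_p(u)\le F(u;\Omega),\qquad\text{where }F(u;A):=\mu_u(A\setminus J)+C_1\mu_u(A\cap J).$$

*Proof.* Assume $0\in\Omega$ and fix $0<\theta<1$. Given a uniform set $K$, take $O\supset K\cup\theta\overline\Omega$ and mollify $W_j$. By locality and Lemmas 4.1 and 5.1, we obtain smooth functions $u_k\to u$ in $L^p(\theta\Omega)$ with
$$\limsup_kR(u_k;\theta\Omega)\le\mu(K)+2C\mu(\Omega\setminus K).$$
By Lemma 5.2, we may let $K$ exhaust $\Omega\setminus J$. Finally, pass to $u_k(\theta\,\cdot)/\theta$ and let $\theta\to1$. ∎

## 6. The relaxation formula and existence of minimizers

It remains to replace the factor $C_1$ on $J$ by the correct densities. We do this by inserting solutions of (2.2) into $u$.

**Lemma 6.1.** *Let $S=B\cap\{t_0<x\cdot\nu<t_1\}$ with $-1<t_0<t_1<1$, and let $\zeta=\Phi(\mathbf p)$. Suppose that $f_k\in\mathscr X(S)$ and $\mu_{f_k}(S)\to0$, and that $f_k\to U_\zeta$ and $z_k:=\Phi(\nabla f_k)\to\zeta$ in measure. Then there are $f_k'\in\mathscr X(S)$, equal to $f_k$ near one prescribed base of $S$ and to $U_\zeta$ near the other, such that*
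$$|f_k'-U_\zeta|\le|f_k-U_\zeta|,\qquad\mu_{f_k'}(S)\to0.$$

*Proof.* Put $\alpha=(1-|\zeta|)/2$. By the coarea formula, choose $\alpha_k\in(\alpha/2,\alpha)$ so that the perimeter in $S$ of $A_k=\{|z_k-\zeta|\le\alpha_k\}$ tends to zero. On the points of density one of $A_k$, the truncations of $f_k$ have no Cantor part, and $g_0\ge2\alpha$ on the edges. The area of these edges therefore tends to zero.

Let $h_k$ be the truncation of $f_k-U_\zeta$ at $\pm1$, multiplied by $1_{A_k}$. The preceding observations show that $h_k\to0$ in the $BV$ norm. Choose $\alpha_k'\in(\frac12,1)$ so that the perimeter of $G_k=A_k\cap\{|h_k|<\alpha_k'\}$ tends to zero. We also have $|S\setminus G_k|\to0$.

Let $\chi$ be a fixed cutoff, equal to $1$ near the first base and to $0$ near the second. The function $U_\zeta+\chi h_k1_{G_k}$ has no Cantor part, and the area of its jump set tends to zero. Its gradient
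$$\mathbf p+1_{G_k}\big(\chi(\Phi^{-1}(z_k)-\mathbf p)+h_k\nabla\chi\big)$$
is uniformly bounded, with total variation tending to zero. So its energy tends to zero. It equals $f_k$ on $G_k\cap\{\chi=1\}$. Paste it to $f_k$ along a cross-section in $\{\chi=1\}$ on which the area outside $G_k$ tends to zero. ∎

**Lemma 6.2.** *Let $u\in\mathscr X(\Omega)\cap L^p(\Omega)$ and $\delta>0$. For $\mathcal H^{d-1}$-almost every $y\in J$, there are arbitrarily small radii $r$ and functions $u'\in\mathscr X(\Omega)$, equal to $u$ outside $B_r(y)$, such that*
$$F(u';\overline B_r(y))\le(\gamma(y)+\delta)\omega r^{d-1},\qquad\int|u'-u|^p\le\delta r^{d-1}.$$

*Proof.* We may assume that $y$ is regular and satisfies Lemma 3.3. By the density theorem, we may also assume $\int_{B_r(y)}|u|^p=o(r^{d-1})$. Let $u_k$ be admissible in the cell problem for $\gamma=\gamma(y)$, with $R(u_k;B)\to\omega\gamma$.

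*Step 1: concentration.* Let $\vartheta$ be a weak limit on $\overline B$ of the energy measures of $u_k$. Restrict $u_k$ to a ball $B_\rho(x)\subset B$ with $x\cdot\nu=0$. After subtracting a constant and rescaling, we get another admissible sequence. Hence $\vartheta(\overline B_\rho(x))\ge\gamma\omega\rho^{d-1}$. By the density theorem, the equatorial disk carries the whole mass of $\vartheta$. Fix a small $\tau>0$. It follows that the energy of $u_k$ in the slabs $S^\pm=B\cap\{\tau<\pm x\cdot\nu<3\tau\}$ tends to zero.

*Step 2: matching the heights.* Let $f_k=(u(y+r_k\,\cdot)-a)/r_k$, where $r_k\to0$ is chosen after $u_k$ and as small as needed. At an edge point take $a\in(u^-,u^+)$. At a crease point let $a$ be the common trace if it is finite, and $a=0$ otherwise.

We construct $\hat u_k\in\mathscr X(B)$ with $\nabla\hat u_k=\nabla u_k$, no Cantor part, and edge energy tending to zero. On each slab, one of the following will hold in measure.

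- (a) $|z^\pm|<1$, and both $f_k-a_k^\pm$ and $\hat u_k-a_k^\pm$ tend to $U_{z^\pm}$, where $a_k^\pm=(u^\pm-a)/r_k$.
- (b) $z^\pm\in\{\nu,-\nu\}$, and the sign of $f_k-\hat u_k$ tends to the sign of $z^\pm\cdot x$.

Put $b_k=\max|u_k|+k(1+\int_B|f_k|)$. At a crease point with finite trace, take $\hat u_k=u_k$. If the trace is $\pm\infty$, take $\hat u_k=u_k\pm b_k$. In both cases, (a) or (b) follows from Lemma 3.2 and Chebyshev's inequality.

At an edge point, choose $n_k\to\infty$ so slowly that $\pm u_k>n_k$ on $B^\pm$ outside sets of vanishing measure. By (2.1) and the coarea formula,
$$\int_{\mathbb R}\int_{\{u_k=t\}}(1-|\Phi(\nabla u_k)|)\,d\mathcal H^{d-1}dt\le C.$$
Choose a regular value $t_k\in(-n_k,n_k)$ for which the inner integral is at most $C/n_k$. Define $\hat u_k$ by adding a constant $b_k^+>0$ on $\{u_k>t_k\}$ and a constant $b_k^-<0$ elsewhere. The new edge has $g_0=2(1-|\Phi(\nabla u_k)|)$. Its energy tends to zero regardless of these constants, which we choose as follows.

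- If $|z^\pm|<1$, Step 1 and Lemma 3.1 give constants $s_k^\pm$ with $u_k-s_k^\pm\to U_{z^\pm}$ on $S^\pm$. Take $b_k^\pm=a_k^\pm-s_k^\pm$, which has the required sign for small $r_k$.
- If $z^\pm=\nu$, take $b_k^\pm=\pm1$.
- If $z^\pm=-\nu$, take $b_k^\pm=\pm b_k$.

*Step 3: pasting.* Use $\hat u_k$ on $B\cap\{|x\cdot\nu|\le\tau\}$, and $f_k$ on $B\cap\{|x\cdot\nu|\ge3\tau\}$. In case (a), apply Lemma 6.1 on the two halves of the slab, joining both functions to $a_k^\pm+U_{z^\pm}$.

In case (b), paste them along a cross-section of the slab. By Fubini's theorem, it can be chosen so that both scaled gradients tend to $z^\pm$ in $L^1$ on it, and the new edge has normal $z^\pm$ outside a set of vanishing area. Its energy then tends to zero.

By regularity, the energy of $f_k$ on $\overline B\cap\{|x\cdot\nu|\ge\tau\}$ tends to zero. The band $\partial B\cap\{|x\cdot\nu|\le3\tau\}$ contributes at most $C\tau$ to $F$. Scaling back, we obtain
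$$F(u';\overline B_{r_k}(y))\le(\omega\gamma+C\tau+o(1))\,r_k^{d-1}.$$
The pasted function is bounded by $|f_k|+C_k(1/r_k+\int_B|f_k|)$, where $C_k$ may depend on $y$ and $u_k$ but not on $r_k$. Hence
$$\int|u'-u|^p\le C_k'\int_{B_{r_k}(y)}(1+|u|^p)\le\delta r_k^{d-1}$$
if $r_k$ is small enough. Choosing $\tau$ small and then $k$ large completes the proof. ∎

We can now prove the main result.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, and let $\psi$ satisfy A1–A3. For $u\in L^1(\Omega)$, we have $\overline R(u)<\infty$ if and only if $u\in\mathscr X(\Omega)$. In that case,*
$$\overline R(u)=|Dz|(\Omega\setminus J)+\int_{J_z\setminus J_u}\kappa(z^+,z^-,\nu)\,d\mathcal H^{d-1}+\int_{J_u}g(z^+,z^-,\nu)\,d\mathcal H^{d-1},$$
*and $\mu_u(\Omega)/\sqrt d\le\overline R(u)\le2\mu_u(\Omega)$. If also $u\in L^p(\Omega)$ with $1\le p<\infty$, there are $u_k\in C^\infty(\overline\Omega)$ with $u_k\to u$ in $L^p$ and $R(u_k)\to\overline R(u)$.*

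*Proof.* By Theorem 4.1 and (4.1), it suffices to prove $\overline R_p(u)\le\mathcal E(u)$ for $u\in\mathscr X\cap L^p$. Given $\delta_0,\delta>0$, choose a Borel set $J'\subset J$ with $\mathcal H^{d-1}(J')<\infty$ and $\mu(J\setminus J')<\delta_0$. Since $J'$ is rectifiable, almost every $y\in J'$ satisfies, for all small $r$,
$$\omega r^{d-1}\le2\mathcal H^{d-1}(J'\cap B_r(y)),\qquad\gamma(y)\omega r^{d-1}\le\int_{J'\cap B_r(y)}(\gamma+\delta)\,d\mathcal H^{d-1}.$$

By the Vitali–Besicovitch theorem, finitely many disjoint closed balls satisfying these inequalities and Lemma 6.2 cover $J$ up to $\mu$-measure $2\delta_0$. Making all the replacements gives $u'$ with
$$F(u';\Omega)\le\mathcal E(u)+2C_1\delta_0+3\delta\mathcal H^{d-1}(J'),\qquad\|u'-u\|_p^p\le C\delta\mathcal H^{d-1}(J').$$
Apply Lemma 5.3 to $u'$. Let $\delta\to0$ and then $\delta_0\to0$, using the lower semicontinuity of $\overline R_p$ in $L^p$. ∎

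The height $u^+-u^-$ does not appear in this formula. Thus the cost of an edge is independent of its contrast for every finite-energy image, with all smooth approximations allowed.

**Remark 6.1.** If $u\in SBV(\Omega)$ and $\nabla u=0$, Lemma 4.2 gives $\overline R(u)=2\mathcal H^{d-1}(J_u)$. So the values found for the disk and the corner in [14, Lemmas 3.1 and 3.3] are the relaxed values. If $u$ and $z$ belong to $W^{1,1}$, then $\overline R(u)=R(u)$. Hence relaxing from this Sobolev class gives the same functional.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1, let $\lambda>0$, $1\le p<\infty$ and $f\in L^p(\Omega)$. Then*
$$\overline E(u)=\lambda\overline R(u)+\frac1p\int_\Omega|u-f|^p$$
*attains its minimum on $\mathscr X(\Omega)\cap L^p(\Omega)$, and $\min\overline E=\inf_{C^\infty(\overline\Omega)}E$. Every minimizing sequence for $E$ in $C^\infty(\overline\Omega)$ has a subsequence converging in $L^p$ to a minimizer of $\overline E$.*

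*Proof.* Let $u_k$ be such a sequence. By Theorem 4.1 and Fatou's lemma, a subsequence converges almost everywhere to some $u$ with $\overline E(u)\le\inf E$. Theorem 6.1 gives $\inf E\le\overline E(v)$ for every $v\in\mathscr X\cap L^p$. So $u$ is a minimizer and the values agree.

Both terms of the energy are lower semicontinuous along the subsequence, and their sum converges to $\overline E(u)$. Hence $\|u_k-f\|_p\to\|u-f\|_p$. Together with convergence almost everywhere, this gives convergence in $L^p$. ∎

## 7. The cost of a crease

There are two natural guesses for $\kappa$. Reading the Jacobian in (1.1) distributionally gives the chord $|\zeta^+-\zeta^-|$. Smoothing a crease in its normal direction gives the arc. They coincide in one dimension, but in higher dimensions both can be wrong. Transition layers that are not one-dimensional are known for other energies of gradient fields; see [7].

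**Theorem 7.1.** *Let $d\ge2$ and let $\psi$ satisfy A1–A3. Let $\mathbf p^+-\mathbf p^-$ be parallel to $\nu$, and put $\zeta^\pm=\Phi(\mathbf p^\pm)$. Then $\kappa(\zeta^+,\zeta^-,\nu)=|\zeta^+-\zeta^-|$ if and only if $\Phi([\mathbf p^-,\mathbf p^+])$ is a straight segment. Moreover, there are such slopes for which*
$$|\zeta^+-\zeta^-|<\kappa(\zeta^+,\zeta^-,\nu)<\operatorname{arc}(\mathbf p^+,\mathbf p^-).$$

*Proof.* If the curve is straight, the equality follows from Lemma 4.2.

Conversely, suppose $\kappa=|\zeta^+-\zeta^-|$. Take an optimal sequence $u_k$ with $z_k=\Phi(\nabla u_k)\to\zeta^\pm$ almost everywhere. On almost every chord $I$ of $B$ parallel to $\nu$, we have $\liminf\int_I|\partial_\nu z_k|\ge\kappa$. Let $\nabla'$ denote the tangential gradient. Since
$$\Big(\int_B|\partial_\nu z_k|\Big)^2+\Big(\int_B|\nabla'z_k|\Big)^2\le R(u_k;B)^2\to\omega^2\kappa^2,$$
we get $\int_B|\nabla'z_k|\to0$. By Fatou's lemma, on some such chord and along a subsequence,
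$$\int_I|\partial_\nu z_k|\to|\zeta^+-\zeta^-|,\qquad\int_I|\nabla'z_k|\to0.$$
Thus the curves $z_k(I)$ converge in the Hausdorff distance to the segment $[\zeta^-,\zeta^+]\subset B$. Near this segment $D\Phi^{-1}$ is bounded, so
$$\int_I|\partial_\nu\nabla'u_k|=\int_I|\nabla'\partial_\nu u_k|\to0.$$
Hence $\Phi^{-1}([\zeta^-,\zeta^+])$ lies on the line $\mathbf p^-+\mathbb R\nu$, and therefore equals $[\mathbf p^-,\mathbf p^+]$.

For the last claim, take $\nu=e_d$, $\theta=\frac1{20}$ and $\mathbf p^\pm=\Lambda(\theta e_1\pm e_d)$. Then $U=\Lambda(\theta x_1+|x_d|)$ is a valley with an inclined floor. Replace the floor by terraces:
$$U_\delta=\max\big(U,\ \Lambda\theta\delta\lceil x_1/\delta\rceil\big).$$
These functions converge uniformly to $U$ as $\delta\to0$. Per unit area of $\{x_d=0\}$, they have creases of area $2\sqrt{1+\theta^2}$ and edges of area $2\theta$. The creases separate the slopes $0$ and $\mathbf p^\pm$, so their density is at most $1$. The edges have one flat side, so their density is at most $2g_0\le6$.

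Theorem 6.1 on $B$ and the lower semicontinuity of $\overline R$ give
$$\kappa(\zeta^+,\zeta^-,\nu)\le2\sqrt{1+\theta^2}+12\theta<2.7.$$
On the other hand, $\operatorname{arc}(\mathbf p^+,\mathbf p^-)\ge2\varphi(\Lambda\theta)\arctan20>3$ for large $\Lambda$. A straight segment in $B$ cannot have this length, so the first part gives $\kappa>|\zeta^+-\zeta^-|$. ∎

## 8. Conclusion

In this paper, we determined the relaxation of the TSGV regularizer on bounded convex domains in every dimension $d\ge2$, under Assumptions A1–A3. Its domain and its diffuse part are explicit, and its edge density is independent of the contrast. The relaxed denoising model has minimizers, and its minimum is the infimum of the original model over smooth images. The surface densities are characterized by cell problems, which we solved in closed form only in special cases. Theorem 7.1 shows that computing the crease density in general requires more than one-dimensional profiles.
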